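# On the smoothed complexity of the BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS method can diverge on smooth nonconvex functions with compact level sets. We add a small, suitably rough random function to an arbitrary objective, and assume that the sum has a Lipschitz gradient and a bounded initial level set. We prove that, with high probability, the unmodified BFGS update then reaches gradient norm $\varepsilon$ in $\varepsilon^{-2}$ iterations, up to logarithms and a factor polynomial in the dimension, the inverse size of the perturbation and the other parameters. This holds for Wolfe steps along which the objective is convex or whose secant curvature is nearly maximal. It also holds for every Wolfe line search whose trial steps carry small independent relative errors, with a factor proportional to the average number of trials. We give randomized line searches for which this number is polynomial too.

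**Mathematical subject classification:** 90C53, 90C26, 68Q25.

**Key words:** BFGS method, nonconvex minimization, smoothed analysis.

## 1 Introduction

The BFGS method is a standard algorithm for minimizing a smooth function $F:\mathbb R^n\to\mathbb R$. Starting from a point $x_0$ and a positive definite matrix $B_0$, it computes

$$d_k=-B_k^{-1}g_k,\qquad x_{k+1}=x_k+\alpha_kd_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^tB_k}{s_k^tB_ks_k}+\frac{y_ky_k^t}{s_k^ty_k},\tag{1}$$

where $g_k=\nabla F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step size $\alpha_k>0$ must satisfy the Wolfe conditions

$$F(x_{k+1})\le F(x_k)+\beta_1g_k^ts_k,\qquad g_{k+1}^ts_k\ge\beta_2g_k^ts_k,\tag{2}$$

with $0<\beta_1<\beta_2<1$.

For smooth convex functions with bounded level sets, Powell [14] proved that the method converges. Ding, Jin, Yang and Zhou [8] showed that in the convex case it finds a point with $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-2})$ iterations.

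Without convexity the method can fail, as shown by Dai [5, 6], Mascarenhas [10, 11, 12] and Diao [7]. In [11] it fails although the level sets are compact, the searches are exact and the objective is strictly convex on the search lines. The classical positive results for nonconvex functions modify the update [9], or use exact searches and assume either that $n=2$ [15] or that the iterates converge [16].

Yet the method is very reliable in practice. Mascarenhas [11] remarks that his examples would not survive rounding errors, and takes them as a sign that asymptotic analysis is the wrong tool for explaining this reliability. This suggests a quantitative question: does a little randomness remove all such examples, together with all examples of exponentially slow convergence?

Spielman and Teng [17] introduced smoothed analysis to answer the analogous question for the simplex method, and Cortild and Cartis [3] have applied it to other methods of continuous optimization. We carry out such an analysis for (1)–(2). Here is its simplest consequence.

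**Theorem 1.** *For each $n$ there is a random function $\xi:\mathbb R^n\to\mathbb R$, whose gradient is 1-Lipschitz and has norm at most 1, and a randomized Wolfe line search with the following property. Let $L,R\ge1$, $\eta,\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Suppose that $\nabla f$ is $L$-Lipschitz and that $f(x)>f(0)+\|x\|$ for $\|x\|>R$. Apply (1) to $F=f+\eta\xi$ with $x_0=0$ and $B_0=I$. With probability at least $1-\delta$, the method finds a point with $\|\nabla F\|<\varepsilon$ after at most*

$$\varepsilon^{-2}\,\mathrm{poly}\big(n,L,R,1/\eta,1/\delta,\log(1/\varepsilon)\big)$$

*evaluations of $F$ and $\nabla F$. The polynomial depends only on $\beta_1$ and $\beta_2$.* □

Neither $\xi$ nor the line search depends on $f$ or on $L,R,\eta,\varepsilon,\delta$. No update is skipped, damped or restarted. Taking $\eta=\varepsilon$ gives a point with $\|\nabla f\|<2\varepsilon$ in polynomially many evaluations. We know of no earlier polynomial bound for the unmodified update on general nonconvex problems.

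The proof revolves around the inverse secant curvatures

$$q_k=\|s_k\|^2/s_k^ty_k.\tag{3}$$

Powell's argument works as long as their average is moderate, whereas in the example of [11] they grow geometrically. We control them with two results.

- After the perturbation, on every line simultaneously, the slope of $F$ is within $\tau$ of a given value only on a set of length about $\tau$. This replaces convexity along the search lines, but loses a power of $\log(1/\tau)$.
- BFGS steps cannot be extremely short unless an earlier $q_k$ was large. This deterministic fact makes the logarithmic loss harmless.

Section 2 describes the perturbations and section 3 their effect on slopes. Section 4 deals with the Wolfe conditions. Section 5 states the complexity bounds, which are more general and more explicit than theorem 1. The proofs are in the appendix.

The scope of these results should be kept in mind. The perturbation must have structure at small scales, so a random linear or quadratic term is not covered. Our model of rounding affects only the step sizes. We prove no bound for deterministic exact or strong Wolfe searches whose steps satisfy neither condition in theorem 4. Finally, we have not optimized the exponents, and we do not claim that BFGS is faster than steepest descent.

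## 2 Rough perturbations

Throughout the paper

$$L,R,\Delta,J\ge1,\qquad \sigma,\eta,\varepsilon\in(0,1],\qquad u,\delta\in(0,1/2].$$

The letters $c$ and $C$ denote positive constants that depend at most on $\beta_1$ and $\beta_2$ and may change from line to line. We write $|E|$ for the Lebesgue measure of $E\subset\mathbb R$, and

$$\omega(h)=h/\log^2(e/h)\qquad\text{for }0<h\le1.$$

**Definition 1.** *A random $C^1$ function $F:\mathbb R^n\to\mathbb R$ is $\sigma$-rough if, for every point $x$, unit vector $v$, numbers $w_1<\dots<w_m$ and intervals $I_1,\dots,I_m$,*

$$\mathbb P\big(v^t\nabla F(x+w_iv)\in I_i\text{ for all }i\big)\le\prod_{i=1}^m\frac{|I_i|}{\sigma\,\omega(h_i)},\tag{4}$$

*where $h_1=1$ and $h_i=\min\{1,w_i-w_{i-1}\}$ for $i>1$.* □

Informally, after moving a distance $h$ along a line, the slope has an uncertainty of at least $\sigma\omega(h)$. This is a version of Berman's local nondeterminism [2]. If $\xi$ is $\sigma$-rough, then $f+\eta\xi$ is $\eta\sigma$-rough for every deterministic $C^1$ function $f$, because $f$ only translates the intervals in (4).

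We give two examples. The first is a random spline. Let $\Lambda(z)=\max\{0,1-|z|\}$, let the $U_{ijl}$ be independent and uniform on $[-1/4,1/4]$, and define

$$\xi(x)=\frac1{\sqrt n}\sum_{i=1}^n\int_0^{x_i}\sum_{j\ge1}\sum_{l\in\mathbb Z}\frac{U_{ijl}}{j^22^j}\,\Lambda(2^jz-l)\,dz.\tag{5}$$

**Lemma 1.** *The gradient of (5) is always 1-Lipschitz and has norm at most 1. The function (5) is $\sigma$-rough with $\sigma=c\,n^{-3/2}\log^{-2}(en)$.* □

The second example is Gaussian, and its law is invariant under rigid motions. Let $\xi_1,\xi_2,\dots$ be independent centered Gaussian fields with covariance $\exp(-\|x-x'\|^2/2)$, and define

$$\xi(x)=\sum_{j\ge1}j^{-2}4^{-j}\xi_j(2^jx).\tag{6}$$

**Lemma 2.** *The function (6) is almost surely $C^2$, and it is $c$-rough in every dimension. With probability at least $1-\delta$,*

$$\sup_{\|x\|\le2R}\|\nabla^2\xi(x)\|\le C\sqrt{n\log(eR)+\log(1/\delta)}.\qquad\square$$

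## 3 Slopes along the search lines

Let $\Omega=\{x:\|x\|\le R\}$. Our assumptions on the data are the following.

**Definition 2.** *The triple $(F,x_0,B_0)$ is admissible if*

(a) *$F\in C^1(\mathbb R^n)$ and $\nabla F$ is $L$-Lipschitz on $2\Omega$;*

(b) *$\{x:F(x)\le F(x_0)\}\subset\Omega$ and $F(x_0)-\min F\le\Delta$;*

(c) *$B_0$ is symmetric with eigenvalues in $[1/L,L]$.*

*A function is admissible if it belongs to an admissible triple.* □

An admissible function has a minimizer in $\Omega$. Hence $\|\nabla F\|\le2LR$ on $\Omega$.

For a point $x$, a unit vector $v$, $b\in\mathbb R$ and $\tau>0$, consider the set

$$E(x,v,b,\tau)=\{w\in\mathbb R:\ x+wv\in\Omega,\ |v^t\nabla F(x+wv)-b|\le\tau\}.$$

If $F$ is strongly convex with modulus $\kappa$, then $|E|\le2\tau/\kappa$. Rough functions obey almost the same bound, although their slopes need not be monotone.

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. If $F$ is $\sigma$-rough then, outside an event of probability at most $\delta$, either $F$ is not admissible or*

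$$|E(x,v,b,\tau)|\le C_*\frac{nR}{\sigma}\,\tau\log^4\Big(e+\frac{LR}{\delta\tau}\Big)\qquad\text{for all }x,v,b,\tau.\tag{7}$$

□

We call a function that satisfies (7) *thin*. The uniformity in (7) is essential, because the search lines depend on the perturbation.

## 4 The Wolfe conditions

Consider an admissible triple, a point $x$ with $F(x)\le F(x_0)$ and a unit vector $v$ with $v^t\nabla F(x)<0$. Put $\varphi(w)=F(x+wv)$, and let $W\subset(0,2R]$ be the set of lengths $w$ for which the step $wv$ satisfies the Wolfe conditions. For $w\in W$ the quantity (3) is

$$q(w)=\frac{w}{\varphi'(w)-\varphi'(0)}>0.$$

We measure sets of lengths with the scale invariant measure $d\mu=dw/w$. For a thin function, many Wolfe steps have moderate $q$ and few have large $q$.

**Lemma 3.** *Let $M\ge1$, $Z\ge2M$ and $w_0>0$. Suppose that $W\subset[w_0,2R]$, and that $|E(x,v,b,\tau)|\le M\tau$ for all $b$ and all $\tau\ge w_0/Z$. Then*

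(a) *$\mu\{w\in W:q(w)\le16M\}\ge1/(16LM)$;*

(b) *if $w\in W$ and $\varphi$ is convex on $[0,w]$, then $q(w)\le2M$;*

(c) *$\mu\{w\in W:q(w)>z\}\le2M\log_2(4R/w_0)/z$ for $0<z\le Z$.* □

By (c), a line search must aim very precisely to hit a step with large $q$. The next definition describes searches with limited precision.

**Definition 3.** *A line search is $u$-random if it evaluates trial step sizes one at a time, accepts only a trial that satisfies (2), and each trial $\alpha$ has density at most $1/(u\alpha)$, conditionally on the data $(F,x_0,B_0)$ and on everything computed before.*

*Such a search is persistent if it accepts the first trial that satisfies (2) and, in every second trial of iteration $k$, the variable $X=\log\|\alpha d_k\|$ has conditional density at least $1/(7(1+X^2))$.* □

For example, take any Wolfe line search, based on bisection, interpolation or even full knowledge of $F$. Replace each trial $\hat\alpha$ that it proposes by $\hat\alpha(1+\zeta)$, with independent errors $\zeta$ uniform on $[-u,u]$. The result is $u$-random.

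It becomes persistent if it accepts the first Wolfe trial and every second proposal is $e^{X}/\|d_k\|$, with $X$ an independent standard Cauchy variable. These proposals satisfy both density bounds, with or without the error $\zeta$.

## 5 The BFGS method

Our first result on (1) is deterministic. It supplies the length $w_0$ in lemma 3.

**Theorem 3.** *Let $(F,x_0,B_0)$ be admissible and $Z\ge\max\{10,n,L,R,1/\varepsilon\}$. Suppose that $k\le Z$ iterations of (1)–(2) have been performed, with $\|g_j\|\ge\varepsilon$ for $j\le k$ and $q_j\le Z$ for $j<k$. Then every Wolfe step from $x_k$ along $d_k$ has length at least*

$$w_0=\exp(-C\log^2Z).\tag{8}$$

□

In the first complexity bound, only the objective is random.

**Theorem 4.** *Let $F$ be $\sigma$-rough, and put*

$$N=\frac{nRL^2\Delta}{\sigma\varepsilon^2},\qquad K=\big\lceil C_0N\log^8(2N/\delta)\big\rceil,$$

*where $C_0$ is a sufficiently large constant depending only on $\beta_1,\beta_2$. With probability at least $1-\delta$, the following holds for all $\varepsilon$ and all admissible triples $(F,x_0,B_0)$. If each step of (1) satisfies (2) and at least one of the conditions*

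(i) *$F$ is convex on the segment $[x_k,x_{k+1}]$,*

(ii) *$s_k^ty_k/\|s_k\|^2$ is at least half the supremum of this quotient over the Wolfe steps along $d_k$,*

*then $\|g_k\|<\varepsilon$ for some $k<K$.* □

Steps satisfying (2) and (ii) always exist when $g_k\ne0$. The divergent example in [11] satisfies (2) and (i), so no such bound holds without the perturbation.

When the trial steps are subject to errors, conditions (i) and (ii) are unnecessary.

**Theorem 5.** *Let $F$ be $\sigma$-rough, let the line search be $u$-random, and put*

$$N=\frac{nJRL^2\Delta}{\sigma u\delta\varepsilon^2},\qquad K=\big\lceil C_0N\log^{11}N\big\rceil,$$

*where $C_0$ is a sufficiently large constant depending only on $\beta_1,\beta_2$. Consider the event that $(F,x_0,B_0)$ is admissible and the method completes $K$ iterations, using at most $JK$ trials, with $\|g_k\|\ge\varepsilon$ for all $k<K$. This event has probability at most $2\delta$.* □

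Here $x_0$, $B_0$ and the line search may all depend on $F$. The theorem leaves open the possibility that the line search itself stalls. Persistent searches exclude it.

**Theorem 6.** *In theorem 5, suppose that the search is persistent and take*

$$J=\Big\lceil C_1\frac{nLR}{\sigma}\log^{13}N_0\Big\rceil,\qquad N_0=\frac{nRL^2\Delta}{\sigma u\delta\varepsilon^2},$$

*where $C_1$ is a sufficiently large constant depending only on $\beta_1,\beta_2$. With probability at least $1-3\delta$, either $(F,x_0,B_0)$ is not admissible or the method reaches $\|g_k\|<\varepsilon$ in fewer than $K$ iterations and at most $JK$ trials.* □

## 6 Appendix

We state two more lemmas, then prove the theorems, and finally prove the lemmas. Write

$$H_k=B_k^{-1},\qquad\gamma_k=g_k^tH_kg_k,\qquad a_k=-g_k^ts_k,\qquad\rho_k=s_k^ty_k,\qquad p_k=H_kg_k/\gamma_k.$$

Then $s_k=-a_kp_k$ and $s_k^tB_ks_k=a_k^2/\gamma_k$, and (2) gives $\rho_k\ge(1-\beta_2)a_k$. The standard identities for the BFGS update [13] read

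$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|g_k\|^2}{\gamma_k}+\frac{\|y_k\|^2}{\rho_k},\qquad \det B_{k+1}=\frac{\rho_k\gamma_k}{a_k^2}\det B_k,\tag{9}$$

$$H_{k+1}=P_kH_kP_k^t+\frac{s_ks_k^t}{\rho_k},\qquad P_k=I-\frac{s_ky_k^t}{\rho_k}.\tag{10}$$

For admissible data the iterates stay in $\Omega$, so $\|y_k\|\le L\|s_k\|$. Therefore

$$\operatorname{tr}B_k+\sum_{j<k}\frac{\|g_j\|^2}{\gamma_j}\le nL+L^2\sum_{j<k}q_j.\tag{11}$$

The first lemma is a finite form of Powell's trace and determinant argument [14].

**Lemma 4.** *Suppose that $K$ iterations of (1)–(2) are performed on admissible data, with $\|g_k\|\ge\varepsilon$ for $k<K$ and $\sum_{k<K}q_k\le K\Theta$, where $\Theta\ge1$. If $Z\ge\max\{10,L,K,\Theta\}$ and $K\ge n\log Z$, then $K\le CL^2\Delta\Theta/\varepsilon^2$.* □

The second concerns the positive semidefinite matrices

$$Q_k=H_k-\gamma_kp_kp_k^t.$$

Projected matrices of this kind are familiar from the analysis of the DFP method, as in [16]. We follow their spectrum at all scales through the determinants $D_k(\lambda)=\det(I+Q_k/\lambda)$.

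**Lemma 5.** *Suppose that $\rho_k>0$ and $g_{k+1}\ne0$, and put $\theta_k=\rho_k\|p_k\|^2$. For $\lambda\ge1$,*

$$\frac{D_{k+1}(\lambda)}{D_k(\lambda)}\le\min\left\{1+\frac{\theta_k}{\lambda},\ \frac{\|s_k\|^2(1+\|B_k\|)}{\theta_k\|g_k\|^2}\Big(1+\lambda\frac{\|y_k\|^2}{\rho_k}\Big)\right\}.\tag{12}$$

*Moreover, $\|H_{k+1}\|\le(1+\|s_k\|\|y_k\|/\rho_k)^2\|Q_k\|+q_k$.* □

**Proof of Theorem 2.** Fix $h=2^{-j}$ with $j\ge2$. Choose an $h$-net of $\Omega$, an $(h/R)$-net of the unit sphere and an $Lh$-net of $[-3LR,3LR]$, so that there are at most $(7R/h)^{3n}$ triples $(x',v',b')$ of net points. For one such triple, let $V$ be the number of integers $i\in[0,2R/h]$ with

$$|v'^t\nabla F(x'+ihv')-b'|\le8Lh.\tag{13}$$

We estimate $V$ by the moment method used for local times [2]. Apply (4) to each increasing $m$-tuple of indices, and sum over the first index and the $m-1$ gaps. Since

$$\sum_{1\le i\le1/h}\frac{h}{\omega(ih)}\le\log^3(e/h),$$

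we obtain

$$\mathbb E\binom Vm\le G^m,\qquad G=\frac{16L}{\sigma}\big(\log^3(e/h)+3R\big).$$

As $\binom Vm\ge(V/m)^m$ for $V\ge m$, Markov's inequality gives $\mathbb P(V\ge emG)\le e^{-m}$. Take

$$m=\big\lceil3n\log(7R/h)+\log(1/(\delta h))\big\rceil.$$

Outside an event of probability at most $\sum_h\delta h\le\delta$, we then have $V<emG$ for all $h$ and all net triples.

Assume this, let $F$ be admissible, and consider a nonempty set $E=E(x,v,b,\tau)$. If $\tau>L/8$, then $|E|\le2R\le16R\tau$ and (7) holds. Otherwise choose $h=2^{-j}\le1/4$ with $\tau\le Lh<2\tau$. By moving $x$ along the line, we may assume that $x\in\Omega$ and $E\subset[0,2R]$. Also $|b|\le3LR$. Let $(x',v',b')$ be a nearest net triple.

For $w\in E$ and $i=\lfloor w/h\rfloor$, the point $x'+ihv'$ is within $4h$ of $x+wv$, and thus lies in $2\Omega$. The left side of (13) is at most

$$4Lh+(h/R)\,2LR+\tau+Lh\le8Lh.$$

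Hence $|E|\le hV\le emGh$. Finally,

$$m\le Cn\log\frac{LR}{\delta\tau},\qquad Gh\le C\,\frac{R\tau}{\sigma}\log^3\frac{LR}{\delta\tau},$$

with absolute constants. This proves (7). □

**Proof of Theorem 3.** By (11), $1+\|B_j\|\le2Z^4$ for $j\le k$. For $j<k$ we also have $\|s_j\|\le2Z$ and $\|y_j\|^2/\rho_j\le Z^3$. With $Y=Z^{13}$, lemma 5 yields

$$\frac{D_{j+1}(\lambda)}{D_j(\lambda)}\le\min\Big\{1+\frac{\theta_j}{\lambda},\ \frac{Y\lambda}{\theta_j}\Big\}\qquad(j<k,\ \lambda\ge1).\tag{14}$$

Thus a step with large $\theta_j$ can increase the determinants appreciably only for $\lambda$ near $\theta_j$, and it decreases those with much smaller $\lambda$. To exploit this, define

$$\psi_{ij}=\log_YD_j(Y^i)\ge0,\qquad\Phi_j=\sum_{i\ge0}(5/4)^i\,\psi_{ij}.$$

The series converges because $\psi_{ij}=O(Y^{-i})$. Since $\|Q_0\|\le L\le Y$, we have $\Phi_0\le Cn$.

If $\theta_j<Y^4$, the first bound in (14) gives

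$$\Phi_{j+1}-\Phi_j\le\sum_{i\ge0}(5/4)^i\log_Y(1+Y^{4-i})\le C.$$

Otherwise $Y^r\le\theta_j<Y^{r+1}$ for an integer $r\ge4$. By (14), $\psi_{i,j+1}-\psi_{ij}$ is at most $1+i-r$ for $i\le r$, and at most $Y^{r+1-i}$ for $i>r$. Dropping the negative terms with $i<r-4$, we get

$$\frac{\Phi_{j+1}-\Phi_j}{(5/4)^r}\le\frac{5/4}{1-5/(4Y)}+1-\Big(\frac45\Big)^2-2\Big(\frac45\Big)^3-3\Big(\frac45\Big)^4<0.$$

Consequently $\Phi_j\le C(n+k)\le CZ$ for all $j\le k$.

If $\|Q_j\|\ge Y^{i+1}$, then $\psi_{ij}\ge1$, and so $(5/4)^i\le CZ$. Therefore $\|Q_j\|\le\exp(C\log^2Z)$. By the last assertion of lemma 5, or by admissibility if $k=0$, a bound of the same form holds for $\|H_k\|$. It follows that

$$\|p_k\|^2\le\frac{\|H_k\|}{\gamma_k}\le\frac{\|H_k\|\|B_k\|}{\varepsilon^2}\le\exp(C\log^2Z).$$

Any Wolfe step $s$ along $d_k$, with gradient difference $y$, satisfies

$$L\|s\|^2\ge s^ty\ge-(1-\beta_2)g_k^ts=(1-\beta_2)\|s\|/\|p_k\|.$$

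This gives (8). □

The next three proofs share the following setting. Let

$$Z\ge\max\{10,n,L,R,1/\varepsilon,1/\delta\},$$

and let $w_0$ be given by (8). If $F$ is thin, then $|E(x,v,b,\tau)|\le M\tau$ for all $\tau\ge w_0/Z$, where

$$M=C\,\frac{nR}{\sigma}\log^8Z\ \ge\ n\log Z.\tag{15}$$

Call iteration $k\le Z$ *good* if the method reaches $x_k$, with $\|g_j\|\ge\varepsilon$ for $j\le k$ and $q_j\le Z$ for $j<k$. Whether an iteration is good is known before its line search starts. If the data are admissible, $F$ is thin and $2M\le Z$, then theorem 3 shows that lemma 3 applies to the search line of every good iteration.

**Proof of Theorem 4.** By theorem 2 we may assume that $F$ is thin. Take $Z=K/\delta$. Then $\log Z\le C\log C_0\,\log(2N/\delta)$, so

$$\frac{L^2\Delta M}{\varepsilon^2}\le C\,\frac{\log^8C_0}{C_0}\,K.\tag{16}$$

For large $C_0$ it follows that $32M\le K\le Z$, and hence $K\ge n\log Z$.

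Suppose that $\|g_k\|\ge\varepsilon$ for all $k<K$. At a good iteration, lemma 3(b) gives $q_k\le2M$ in case (i), and lemma 3(a) gives $q_k\le32M$ in case (ii). By induction, all iterations $k<K$ are good and have $q_k\le32M$. Lemma 4 gives $K\le CL^2\Delta M/\varepsilon^2$, which contradicts (16) when $C_0$ is large. □

**Proof of Theorem 5.** By theorem 2 it suffices to condition on admissible data with thin $F$, and to bound the conditional probability by $\delta$. Take

$$Z=K^3,\qquad\Theta=C'\,\frac{JM\log^3Z}{u\delta},$$

where the constant $C'\ge1$ is fixed in (18) below and does not depend on $C_0$. Since $\log Z\le C\log C_0\,\log N$,

$$\frac{L^2\Delta\Theta}{\varepsilon^2}\le C\,\frac{\log^{11}C_0}{C_0}\,K.\tag{17}$$

For large $C_0$ we thus have $n\log Z\le2M\le\Theta\le K$.

Number the trials of the whole run consecutively. If the $i$th trial is made in a good iteration and its length $w$ satisfies the Wolfe conditions, put $V_i=\min\{q(w),Z\}$. In all other cases put $V_i=0$. Given the past, the law of $w$ is at most $\mu/u$. By lemma 3(c),

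$$\mathbb EV_i\le1+\int_1^Z\frac{2M\log_2(4R/w_0)}{uz}\,dz\le C'\,\frac{M\log^3Z}{u}.\tag{18}$$

Markov's inequality shows that, with probability at least $1-\delta$,

$$\sum_{i\le JK}V_i\le K\Theta<Z.\tag{19}$$

Suppose that both (19) and the event in the theorem occur. If iteration $k<K$ is good, its accepted trial has $V_i=\min\{q_k,Z\}<Z$, and so $V_i=q_k$. By induction, all iterations $k<K$ are good and $\sum_{k<K}q_k\le K\Theta$. Lemma 4 now contradicts (17) when $C_0$ is large. □

**Proof of Theorem 6.** Keep the setting of the previous proof. In a good iteration, all Wolfe lengths satisfy $|\log w|\le C\log^2Z$. By lemma 3(a) and persistence, every second trial satisfies (2) with conditional probability at least

$$\pi_0=\frac{c}{LM\log^4Z}\ge\frac{c\,\sigma}{nLR\log^{12}Z}.$$

The probability that some good iteration $k<K$ does not end within $J$ trials is therefore at most $K\exp(-\pi_0\lfloor J/2\rfloor)$. We have $\log(K/\delta)\le\log Z\le C\log C_1\,\log N_0$, so this probability is at most $\delta$ for large $C_1$.

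Exclude this event and assume (19). Induction shows that, until a gradient of norm less than $\varepsilon$ appears, each iteration $k<K$ is good, ends within $J$ trials and has $q_k<Z$. If no such gradient appeared with $k<K$, the event in theorem 5 would occur. We have seen that this is incompatible with (19).

Including the event in theorem 2, we have excluded three events of probability at most $\delta$ each. □

**Proof of Theorem 1.** Take $\xi$ from (5). By lemma 1, $F$ is $\sigma$-rough with $\sigma=c\eta n^{-3/2}\log^{-2}(en)$. Since $\xi(0)=0$ and $\|\nabla\xi\|\le1$, we have $F(x)>F(0)$ for $\|x\|>R$. Hence $(F,0,I)$ is always admissible, with $L+1$ in place of $L$ and $\Delta=2(L+1)R^2$.

The line search tries $\alpha=e^X/\|d_k\|$, with independent standard Cauchy variables $X$, until (2) holds. It is $1/2$-random and persistent. Apply theorem 6 with $\delta/3$ in place of $\delta$. □

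**Proof of Lemma 1.** Level $j$ of the integrand in (5) is piecewise linear. Its absolute value is at most $j^{-2}2^{-j}/4$ and its Lipschitz constant is at most $j^{-2}/2$. Summing over $j$ proves the first assertion.

To prove (4), choose a coordinate $i$ with $|v_i|\ge n^{-1/2}$, and let $z_r$ be the $i$th coordinate of $x+w_rv$. Let $j_r$ be the least integer with $2^{1-j_r}\le h_r/\sqrt n$, and choose $l_r$ with $\Lambda(2^{j_r}z_r-l_r)\ge1/2$. The function $\Lambda(2^{j_r}z-l_r)$ vanishes at $z_1,\dots,z_{r-1}$. In particular, the variables $U^{(r)}=U_{ij_rl_r}$ are distinct.

Condition on all the other coefficients. Then $v^t\nabla\xi(x+w_rv)$ equals $b_rU^{(r)}$ plus a function of $U^{(1)},\dots,U^{(r-1)}$, where

$$|b_r|\ge\frac{2^{-j_r}}{2nj_r^2}\ge\frac{c\,\omega(h_r)}{n^{3/2}\log^2(en)}.$$

Each $U^{(r)}$ has density at most 2. Integrating successively in $U^{(m)},\dots,U^{(1)}$ gives (4). □

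**Proof of Lemma 2.** We use Dudley's bound and the Borell–TIS inequality [1] in the following form. Consider a continuous centered Gaussian process on a subset of $\mathbb R^{2n}$ of diameter at most $D$, where $D\ge2$. Suppose that its variance is at most 3 and that it is $C$-Lipschitz as a map into $L^2$. Then its supremum exceeds $C\sqrt{n\log D}+z$ with probability at most $e^{-z^2/6}$.

This applies to $\pm v^t\nabla^2\xi_j(x)v$, with $\|v\|=1$ and $\|x\|\le2^{j+1}R$. Hence, with probability at least $1-\delta2^{-j}$,

$$\sup_{\|x\|\le2^{j+1}R}\|\nabla^2\xi_j(x)\|\le C\sqrt{j}\,\sqrt{n\log(eR)+\log(1/\delta)}.$$

Since $\sum j^{-3/2}<\infty$, the bound on the Hessian follows. The series of values and of gradients at the origin converge almost surely, so (6) converges almost surely in $C^2$ on bounded sets.

For roughness we use a standard Fourier argument, in the manner of [4]. On any line, $X(w)=\xi(x+wv)$ is stationary, with spectral density

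$$S(\nu)=\frac1{\sqrt{2\pi}}\sum_{j\ge1}j^{-4}32^{-j}e^{-\nu^2/(2\cdot4^j)}\ge\frac{c}{(1+|\nu|)^5\log^4(e+|\nu|)}.$$

The lower bound comes from the first $j\ge1$ with $2^j\ge|\nu|$.

Fix a smooth function $\chi(w)=\int e^{\mathrm i\nu w}\hat\chi(\nu)\,d\nu$ supported in $(-1,1)$, with $\chi'(0)=1$. Let $0<h\le1$, and take finitely many real numbers $b_r$ and points $w_r$ with $|w_r|\ge h$. Put $P(\nu)=\mathrm i\nu\big(1-\sum b_re^{\mathrm i\nu w_r}\big)$. The derivative of $h\chi(w/h)$ equals 1 at the origin and vanishes at every $w_r$. Therefore

$$1=\Big|\int P(\nu)\,h^2\hat\chi(h\nu)\,d\nu\Big|^2\le\int|P|^2S\,d\nu\int\frac{h^4|\hat\chi(h\nu)|^2}{S(\nu)}\,d\nu\le\frac{C}{\omega(h)^2}\operatorname{Var}\Big(X'(0)-\sum b_rX'(w_r)\Big).$$

Thus each slope in (4), conditionally on the preceding ones, is Gaussian with standard deviation at least $c\,\omega(h_i)$. This implies (4). □

**Proof of Lemma 3.** (a) Let $\chi(w)=\varphi(w)-\varphi(0)-\beta_1w\varphi'(0)$. This function is negative for small $w>0$ and positive once the ray has left $\Omega$. Let $w_*$ be its first positive zero. Since $\chi'(w_*)\ge0$, we have $w_*\in W$, and so $w_*\ge w_0$.

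Put $\tau=w_*/(2M)\ge w_0/Z$. By hypothesis, $|\chi'|>\tau$ on at least half of $[0,w_*]$. The integral of $\chi'$ over this interval is zero, so the integral of its positive part is at least $\tau w_*/4$. By Rolle's theorem, $|\chi'|\le Lw_*$ on $[0,w_*]$. The set $A=\{w\in[0,w_*]:\chi'(w)\ge\tau/8\}$ therefore satisfies

$$\tau w_*/4\le\tau w_*/8+Lw_*|A|.$$

Hence $\mu(A)\ge|A|/w_*\ge1/(16LM)$. For $w\in A$ we have $\chi(w)\le0$ and $\varphi'(w)\ge\beta_1\varphi'(0)+\tau/8$. It follows that $w\in W$ and $q(w)\le8w_*/\tau=16M$.

(b) Put $\tau=w/(2M)\ge w_0/Z$. If $q(w)>2M$, the monotonicity of $\varphi'$ gives $[0,w]\subset E(x,v,\varphi'(0),\tau)$. Then $w\le M\tau=w/2$, which is impossible.

(c) Cover $[w_0,2R]$ by at most $\log_2(4R/w_0)$ intervals $[r,2r)$ with $r\ge w_0$. In such an interval, the Wolfe lengths with $q(w)>z$ belong to $E(x,v,\varphi'(0),2r/z)$. Their Lebesgue measure is at most $2Mr/z$, so their $\mu$-measure is at most $2M/z$. □

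**Proof of Lemma 4.** Put $T=2L^2K\Theta$. Since $K\ge n$, (11) gives $\operatorname{tr}B_K\le T$ and $\sum_{k<K}1/\gamma_k\le T/\varepsilon^2$. The first Wolfe condition gives $\sum_{k<K}a_k\le\Delta/\beta_1$. By (9) and the inequality between arithmetic and geometric means,

$$(LT)^{n}\ge\frac{\det B_K}{\det B_0}\ge\prod_{k<K}\frac{(1-\beta_2)\gamma_k}{a_k}\ge\Big(\frac{\beta_1(1-\beta_2)K^2\varepsilon^2}{\Delta T}\Big)^K.$$

As $LT\le Z^6$ and $K\ge n\log Z$, we have $(LT)^{n/K}\le e^6$. Thus $K^2\le C\Delta T/\varepsilon^2$, which is the claim. □

**Proof of Lemma 5.** We omit the index $k$ and write $+$ for $k+1$. Since $Pp=0$, equation (10) becomes

$$H_+=PQP^t+ss^t/\rho.$$

This proves the bound on $\|H_+\|$.

Given a vector $v$, put $b=p^tv$ and $z=v-bg_+$. From $s=-ap$ and $s^tg_+=\rho-a$ we get $s^tz=-b\rho$. Hence $P^tz=z+by=v-bg$. Using $Qg=0$, $Q_+g_+=0$ and $Q_+\preceq H_+$, we find

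$$v^tQ_+v=z^tQ_+z\le z^tH_+z=v^tQv+\rho\,(p^tv)^2.$$

Thus $Q_+\preceq Q+\rho pp^t$, which gives the first bound in (12).

For the second bound, the formula for the determinant of a rank one modification yields

$$D(\lambda)=\det(I+H/\lambda)\,\frac{g^t(B+I/\lambda)^{-1}g}{\gamma}\ge\det(I+H/\lambda)\,\frac{\|g\|^2}{\gamma(1+\|B\|)}.$$

On the other hand, $Q_+\preceq H_+$ and $B_+\preceq B+yy^t/\rho$. Together with (9), this gives

$$D_+(\lambda)\le\frac{\det(B_++I/\lambda)}{\det B_+}\le\det(I+H/\lambda)\,\frac{a^2}{\rho\gamma}\Big(1+\lambda\frac{\|y\|^2}{\rho}\Big).$$

Divide the two estimates and use $a^2/\rho=\|s\|^2/\theta$. □
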